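# Slow mixing has an additive price in every structured bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study restless bandits with arbitrary known structure and arbitrary side observations, when the rewards depend on the past with fading memory. For unstructured arms and a known mixing rate $t^{-\alpha}$, $\alpha<1/2$, Zadorozhnyi, Blanchard and Carpentier found that dependence adds a term of order $T^{1-\alpha}$ to the pseudo-regret. We prove that this is a general law. In every nontrivial structured bandit with $K$ arms, the minimax pseudo-regret is the i.i.d. minimax regret plus a term of order $T^{1-\alpha}$, up to factors logarithmic in $K$ and $T$. One policy achieves this for all $\alpha$ without knowing the mixing rate. Its memory term is $(\log K)^{2\alpha}T^{1-\alpha}\log T$, and we show that the power of $\log K$ is optimal in the worst case. The main step is to prove that every structured bandit can be explored almost optimally by sampling distributions of small quadratic variation.

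**Keywords:** structured bandits, mixing processes, minimax regret.

## 1. Introduction

A learner pulls one of $K$ arms in each of $T$ rounds and observes a reward, possibly with other information. The rewards fluctuate around long-run means, and the learner wants to play arms whose mean is large. In applications the arms are usually linked by a known structure, and the fluctuations are usually correlated in time. A seller who posts prices, for example, knows that demand decreases with the price, and also that demand goes through long spells above or below its average. The two features interact. Exploiting structure calls for adaptive sampling, and an adaptive sampler is drawn to arms that are merely in a good spell.

Unstructured bandits with mixing rewards were analysed by Audiffren and Ralaivola (2015) and Grünewälder and Khaleghi (2019). For a known rate $t^{-\alpha}$ with $\alpha<1/2$, Zadorozhnyi et al. (2019) obtained pseudo-regret $\sqrt{KT}+T^{1-\alpha}$ up to logarithms, and showed that the second term is necessary. Thus the costs of exploration and memory add. Their algorithm fixes a schedule for a whole epoch and estimates every surviving arm. This is not available in a general structured problem, where most arms are never pulled and the next useful pull may depend on the last observation. Existing results with structure concern particular models, mainly linear ones, and need faster mixing (see Section 5.2).

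We show that additivity holds whatever the structure. Let $R_{\rm iid}(T)$ and $R_\alpha(T)$ be the minimax pseudo-regrets of a given problem under independence and under mixing at rate $t^{-\alpha}$. We prove
$$
R_{\rm iid}(T)+\kappa\,T^{1-\alpha}\ \lesssim\ R_\alpha(T)\ \lesssim\ \big(R_{\rm iid}(T)+\sqrt T\big)\log K+(\log K)^{2\alpha}\,T^{1-\alpha}.
$$
The upper bound hides powers of $\log T$ and a constant depending on $\alpha$. The constant $\kappa$ depends on the problem and is positive unless one arm is always optimal. Only the rewards have to mix, and the policy needs no information about their dependence. Since $K$ enters through its logarithm, the result covers Lipschitz, concave, pricing and contextual problems at once. We also construct problems in which the factor $(\log K)^{2\alpha}$ is necessary.

Section 2 introduces the model and two tools. Section 3 gives the algorithm and the upper bounds, and Section 4 the lower bounds. Section 5 discusses examples and earlier work. All proofs are in the appendix.

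## 2. Setting and preliminaries

Let $K\ge2$ and $T\ge3$, and put
$$L=\lceil\log K\rceil,\qquad \ell=6\log T.$$
We write $\mathcal P$ for the set of distributions on $[K]$. The letters $C$ and $c$ denote positive absolute constants.

A *structured bandit* has a finite outcome set $\mathcal O$, a reward map $r:\mathcal O\to[0,1]$, and a known compact convex class $\mathcal M$ of models. A model $M$ assigns a distribution $M^k$ on $\mathcal O$ to each arm $k$. Its vector of mean rewards is $f_M\in[0,1]^K$, and $f_M^\star=\max_k f_M^k$. This is the framework of Foster et al. (2021, 2022).

An *environment* is a random sequence $M_1,M_2,\dots$ in $\mathcal M$, generated independently of the learner. In round $t$ the learner pulls $I_t$, observes $O_t\sim M_t^{I_t}$ and earns $r(O_t)$. We call $X_t=f_{M_t}$ the reward process. The $\sigma$-algebra $\mathcal F_t$ is generated by $M_1,\dots,M_t$ and by everything the learner has drawn or seen up to round $t$. Rewards with arbitrary values in $[0,1]$ fit this setting after randomized rounding to $\{0,1\}$.

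### 2.1 Notions of regret

Given long-run means $\mu\in[0,1]^K$ with maximum $\mu_\star$, the pseudo-regret and the expected regret are
$$
R(T)=\mathbb E\sum_{t\le T}(\mu_\star-\mu_{I_t}),\qquad \overline R(T)=\mathbb E\sum_{t\le T}(\mu_\star-r(O_t)).
$$
They differ under dependence. A policy that plays a poor arm during its good spells can have negative $\overline R$ and linear $R$. Guarantees for adversarial bandits therefore do not control $R$.

We define $R_{\rm iid}(T)$ as the minimax value of $R(T)$ over constant environments $M_t\equiv M\in\mathcal M$, with $\mu=f_M$. The learner cannot distinguish an i.i.d. environment from the constant one given by its mean. For the same reason, convexity is no restriction in our upper bounds: passing to the closed convex hull of a set of models does not change its minimax regret over i.i.d. environments.

### 2.2 Weak dependency assumption

Let $\Phi:\mathbb N\to[0,\infty)$ be nonincreasing. The $\mathcal C$-mixing processes of Zadorozhnyi et al. (2019) satisfy the mixingale condition
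$$
\big\|\mathbb E[X_{t+j}\mid\mathcal F_t]-\mu\big\|_\infty\le\Phi(j)\quad\text{a.s.},\qquad t\ge0,\ j\ge1. \tag{1}
$$
We define $R_\alpha(T)$ as the minimax value of $R(T)$ over stationary environments that satisfy (1) with $\Phi(j)=j^{-\alpha}$. Our upper bounds need no stationarity, and use only the following consequence of (1):
$$
\Big\|\mathbb E\Big[\sum_{j=1}^m(X_{t+j}-\mu)\,\Big|\,\mathcal F_t\Big]\Big\|_\infty\le\Lambda(m):=\sum_{j=1}^m\Phi(j)\quad\text{a.s.},\qquad 0\le t<t+m\le T. \tag{2}
$$
They are stated in terms of the smoothed rate
$$
\overline\Phi(y)=\int_0^1\Phi(\lceil yu^2\rceil)\,du=\frac1{2\sqrt y}\int_0^y\frac{\Phi(\lceil z\rceil)}{\sqrt z}\,dz .
$$
The first formula shows that $\overline\Phi$ is nonincreasing. The second shows that $\sqrt y\,\overline\Phi(y)$ is nondecreasing. Hence $\overline\Phi(y/a)\le\sqrt a\,\overline\Phi(y)$ for $a\ge1$.

### 2.3 Concentration toolbox

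Put $\xi_t=X_t-\mu$ for $t\le T$, and $\xi_t=0$ afterwards. We need to control sums of the $\xi_t$ with weights chosen from the data. Extend a finite sequence of vectors $w_1,\dots,w_n$ by zeros, and define its *roughness* by
$$
Q(w)=\max_m Q_m(w),\qquad Q_m(w)=\sum_{u\in\{0,2m,4m,\dots\}}\|w_{u+m+1}-w_{u+1}\|_1^2,
$$
where $m$ ranges over the powers of two in $[1,T]$. There are at most $\ell$ of these. The same definition applies to scalar sequences.

**Proposition 1.** *Assume (2). Fix $t_0\ge0$, $n\le T$ and $V\ge\ell$. Let $w_t\in\mathbb R^K$ be $\mathcal F_{t_0+t-1}$-measurable with $\|w_t\|_1\le1$. With probability at least $1-2\ell e^{-\ell}$,*
$$
Q(w)\le V\quad\Longrightarrow\quad\Big|\sum_{t=1}^n\langle w_t,\xi_{t_0+t}\rangle\Big|\le3\sqrt{n\ell}+28\,n\,\overline\Phi(n/V).
$$

The weights may change in every round. Only their quadratic variation matters.

### 2.4 The cost of exploration

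Let $\delta(P,P')=\sum_o\frac{(P(o)-P'(o))^2}{P(o)+P'(o)}$, with $0/0=0$. This divergence is continuous and jointly convex. It dominates both $2\,\mathrm{TV}^2$ and the squared Hellinger distance $H^2=\sum_o(\sqrt{P(o)}-\sqrt{P'(o)})^2$. For $p\in\mathcal P$ put $\delta_p(M,N)=\sum_kp_k\,\delta(M^k,N^k)$, and define $H_p^2$ likewise.

**Definition 2.** Let $\gamma\ge1$ and $\varepsilon\ge0$. The class $\mathcal M$ is *$(\gamma,\varepsilon)$-explorable* if for every $M\in\mathcal M$ and $v\in[0,1]$ there is $p\in\mathcal P$ such that
$$
v-\langle p,f_M\rangle\le\varepsilon+\gamma\,\delta_p(M,N)+4(v-f_N^\star)_+\qquad\text{for all }N\in\mathcal M. \tag{3}
$$

In words, either $p$ nearly earns the target $v$ under $M$, or it separates $M$ from all models in which $v$ can be earned. The definition does not involve dependence.

**Proposition 3.**

*(a) Let $n\ge1$ and $\varrho=R_{\rm iid}(n)+\sqrt n$. Every class is $(6600\varrho,\,32\varrho/n)$-explorable.*

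*(b) For $\gamma\ge1$, every class is $(2\gamma,\ \mathrm{dec}_\gamma+\frac1{4\gamma})$-explorable, where*
$$\mathrm{dec}_\gamma=\sup_M\min_p\max_N\{f_N^\star-\langle p,f_N\rangle-\gamma H_p^2(M,N)\}$$
*is the decision-estimation coefficient of Foster et al. (2021).*

## 3. Main algorithm and regret upper bounds

Let $\mathcal M$ be $(\gamma,\varepsilon)$-explorable. The core of the algorithm tests whether some arm has mean at least $v$. It works in phases. A phase starts from a set $A$ of candidates and collects evidence against each of them. The set $S\subseteq A$ holds those against which the evidence is still insufficient.

Let $\mathcal K(A,S)$ be the set of pairs $(p,s)\in\mathcal P\times[0,1]^A$, with $s_b=0$ for $b\notin S$, such that for all models $M$ and $(N_b)_{b\in S}$,
$$
\frac1{|A|}\sum_{b\in S}\Big[\frac{\delta_p(M,N_b)}4+\frac{s_b\,(v-f_{N_b}^b)}\gamma\Big]\ge\frac{v-\varepsilon-\langle p,f_M\rangle}{8\gamma}. \tag{4}
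$$
Write $\mathbb E_{p,M}$ for the expectation under $I\sim p$ and $O\sim M^I$.

**Proposition 4.** *The set $\mathcal K(A,S)$ is compact and convex, and it shrinks when $S$ shrinks. It is nonempty if $|S|>|A|/2$. For each $(p,s)\in\mathcal K(A,S)$ there are scores $\phi_b:[K]\times\mathcal O\to[-\frac12,\frac12]$ and constants $c_b\ge-\frac54$ such that, for all $M\in\mathcal M$,*
$$
\mathbb E_{p,M}[\phi_b+\phi_b^2]-c_b\le\frac{s_b\,(v-f_M^b)}\gamma\qquad(b\in S), \tag{5}
$$
$$
\frac1{|A|}\sum_{b\in S}\Big(\mathbb E_{p,M}[\phi_b-\phi_b^2]-c_b\Big)\ge\frac{v-\varepsilon-\langle p,f_M\rangle}{8\gamma}. \tag{6}
$$

By (5), the evidence against $b$ drifts upwards only when $b$ earns less than $v$. By (6), the average evidence drifts upwards whenever the learner earns less than $v-\varepsilon$.

The decisive property is that the sets $\mathcal K(A,S)$ are nested during a phase. We always choose the minimizer of the strongly convex function
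$$
\Psi_A(p,s)=\frac1L\sum_kp_k\log(Kp_k)+\frac1{2|A|}\sum_{b\in A}s_b^2\ \in[0,\tfrac32].
$$
Nestedness then forces the choices to have small quadratic variation, so Proposition 1 applies.

**Algorithm 1: Test$(v,x,\nu,n)$.** The inputs are a target $v$, a probing rate $x\in(0,1]$, a default distribution $\nu$, and a duration $n$ divisible by $L$.

1. Set $A=[K]$.
2. While $A\neq\emptyset$ and some of the $n$ rounds remain, run a phase:
   - (a) Set $S=A$ and $G_b=0$ for $b\in A$.
   - (b) While $|S|>|A|/2$, the phase has used fewer than $n/L$ rounds, and rounds remain:
     - Let $(p,s)$ minimize $\Psi_A$ on $\mathcal K(A,S)$, and take $\phi_b,c_b$ from Proposition 4.
     - Draw $\chi\sim\mathrm{Bernoulli}(x)$. Pull $I\sim p$ if $\chi=1$, and $I\sim\nu$ otherwise. Observe $O$.
     - For $b\in S$, add $\chi\phi_b(I,O)-xc_b$ to $G_b$. Remove from $S$ every $b$ with $G_b\ge2\ell$.
   - (c) Delete from $A$ every $b\notin S$ whose sequence of weights $s_b$ in this phase has roughness at most $16\ell$.
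3. If $A=\emptyset$, play $\nu$ in the remaining rounds and *reject*. Otherwise *accept*, and return the average $\bar p$ of the $n$ distributions $p$.

Step (c) spares candidates with rough weights, because the evidence against them may be an effect of dependence.

The full policy searches for $\mu_\star$ by repeated tests. Put $B=152\gamma L\ell$ and $J=\lceil\log_{3/2}T\rceil$.

**Algorithm 2.** Start with $\nu$ uniform. For $n=L,2L,4L,\dots$, run the following epoch, stopping after round $T$.

1. Set $u=0$, $\omega=1$ and $\nu'=\nu$.
2. Repeat $J$ times:
   - Run Test$\big(u+\frac23\omega,\ \min\{1,\frac{3B}{n\omega}\},\ \nu,\ n\big)$.
   - If it accepts, set $u\leftarrow u+\omega/3$ and $\nu'\leftarrow\bar p$.
   - Set $\omega\leftarrow\frac23\omega$.
3. Set $\nu\leftarrow\nu'$.

Neither algorithm uses $\Phi$.

**Theorem 5.** *Let $\mathcal M$ be $(\gamma,\varepsilon)$-explorable. In every environment satisfying (2), Algorithm 2 has*
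$$
\max\{R(T),\overline R(T)\}\le C\Big[\varepsilon T+\gamma L\log^3T+\sqrt{LT}\log T\Big]+C\,T\,\overline\Phi(T/L^2)\log T .
$$
*In particular, with the parameters of Proposition 3(a) for $n=T$, every structured bandit satisfies*
$$
\max\{R(T),\overline R(T)\}\le C\big(R_{\rm iid}(T)+\sqrt T\big)L\log^3T+C\,T\,\overline\Phi(T/L^2)\log T. \tag{7}
$$

The first term does not involve the dependence. The second, which we call the memory term, involves the problem only through $\log K$.

### 3.1 Fast mixing scenario

Suppose that $\sigma=\sum_j\Phi(j)/\sqrt j$ is finite, as it is for $\Phi(j)=j^{-\alpha}$ with $\alpha>1/2$. Then $\overline\Phi(y)\le\sigma/\sqrt y$, and the memory term is at most $C\sigma L\sqrt T\log T$. The factor $\sigma$, which widens confidence intervals for dependent data, does not multiply $R_{\rm iid}(T)$.

### 3.2 Slow mixing scenario

For $\Phi(j)=j^{-\alpha}$ with $\alpha<1/2$, we have $\overline\Phi(y)\le y^{-\alpha}/(1-2\alpha)$.

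**Corollary 6.** *For every structured bandit, one policy achieves, simultaneously for all $\alpha\in(0,\frac12)$ and all environments satisfying (2) with $\Phi(j)=j^{-\alpha}$,*
$$
R(T)\le C\big(R_{\rm iid}(T)+\sqrt T\big)L\log^3T+\frac{C\log T}{1-2\alpha}\,L^{2\alpha}\,T^{1-\alpha}.
$$

## 4. Lower bounds for the regret

Both costs appear in every nontrivial problem. Say that $\mathcal M$ has a *kink of size $\kappa$* if it contains a segment $N_\lambda=\frac{1+\lambda}2N_1+\frac{1-\lambda}2N_{-1}$, $|\lambda|\le1$, with
$$f^\star_{N_\lambda}+f^\star_{N_{-\lambda}}-2f^\star_{N_0}\ge\kappa|\lambda|.$$

**Proposition 7.** *If $\mathcal M$ has a kink of size $\kappa$, then for $\alpha\in(0,\frac12)$,*
$$R_\alpha(T)\ge\max\{R_{\rm iid}(T),\ \kappa T^{1-\alpha}/44\}.$$
*There is a kink of positive size unless some arm is optimal in every model.*

The factor $L^{2\alpha}$ in Corollary 6 arises from about $L$ phases, each with quadratic variation about $L$. It matters when $K$ is exponential in a dimension. The next theorem shows that no policy can avoid it in general.

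**Theorem 8.** *Fix $\alpha\in(0,\frac12)$ and put $\eta=\min\{\alpha,1-2\alpha\}/32$. For all sufficiently large $T$ and every integer $d\in[8\log T,\,T^\eta]$, there is a structured bandit with $L\asymp d\log T$ such that*
$$
R_{\rm iid}(T)\le C\,T^{1-\alpha-2\eta}\qquad\text{and}\qquad R_\alpha(T)\ge c\,\frac{L^{2\alpha}\,T^{1-\alpha}}{\log^{3\alpha}T}.
$$

For these problems the first term of Corollary 6 is $o(T^{1-\alpha})$. The memory term is therefore sharp up to a power of $\log T$.

## 5. Discussion

### 5.1 When the independent rate is recovered

Consider problems with $R_{\rm iid}(T)=T^{\beta+o(1)}$, $\log K=T^{o(1)}$ and a kink of fixed size. For $\alpha<1/2$, our bounds give
$$R_\alpha(T)=T^{\max\{\beta,\,1-\alpha\}+o(1)}.$$
Dependence leaves the exponent unchanged exactly when $\alpha\ge1-\beta$. The harder a problem is to explore, the longer the memory it tolerates.

The table gives examples, up to factors logarithmic in $T$. Continuous arm sets are replaced by grids of mesh $T^{-2}$. The first three classes have kinks of constant size.

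| Problem | Source of the i.i.d. rate | Pseudo-regret from Corollary 6 |
|---|---|---|
| Lipschitz rewards on $[0,1]^d$, $d$ fixed | Kleinberg et al. (2008) | $T^{(d+1)/(d+2)}+T^{1-\alpha}$ |
| Posted prices | Kleinberg and Leighton (2003) | $T^{2/3}+T^{1-\alpha}$ |
| Concave Lipschitz rewards on $[0,1]^d$ | Agarwal et al. (2011) | $\mathrm{poly}(d)\sqrt T+d^{2\alpha}T^{1-\alpha}$ |
| $K$ policies, $a$ actions, finitely many contexts | Auer et al. (2002) | $L^{3/2}\sqrt{aT}+L^{2\alpha}T^{1-\alpha}$ |

### 5.2 Comparison with known bounds and methods

The closest result is that of Zadorozhnyi et al. (2019), which concerns unstructured arms and a known $\alpha$. For linear bandits, Khaleghi (2024) assumes a known exponential mixing rate. Abélès et al. (2025) allow a known polynomial rate and obtain order $T^{(3+\alpha)/(2+2\alpha)}$, which is sublinear only for $\alpha>1$. Their model allows changing action sets and unbounded noise, so it is not contained in ours. Buyukkalayci et al. (2026) obtain an additive mixing term for linear bandits with geometrically ergodic contexts of known stationary law. Prokhorov et al. (2026) find a related effect in zeroth-order optimization with Markov noise. We know of no earlier additive bound for general structures.

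The usual generic remedy for dependence is to interleave $m$ copies of an i.i.d. policy. Even if the policy tolerates bias, the resulting bound is $mR_{\rm iid}(T/m)+T\Phi(m)$. For a problem with rate $\sqrt T$ this gives $T^{1-\alpha/(1+2\alpha)}$, which is polynomially larger than $T^{1-\alpha}$. Foster et al. (2022) bound adversarial regret by a quantity of order $T\,\mathrm{dec}_\gamma+\gamma\log K$. Theorem 5 and Proposition 3(b) give essentially the same exploration cost for the pseudo-regret, which their result does not control.

Several ingredients have precedents.

- Choosing sampling distributions and estimators by a minimax theorem is the exploration-by-optimization method of Lattimore and Szepesvári (2020) and Lattimore and György (2021).
- Proposition 3(a) uses a change of measure like those in the lower bounds of Foster et al. (2021).
- Proposition 1 extends the dyadic argument of Peligrad et al. (2007) to predictable weights, in the manner of stochastic sewing (Lê, 2020).
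- Moving little inside shrinking convex sets is the subject of nested convex body chasing (Bansal et al., 2018).
- Subsampling to withstand a perturbation of unknown size was used by Lykouris et al. (2018).
- Proposition 7 adapts the frozen rewards of Zadorozhnyi et al. (2019). Theorem 8 hides information sequentially, as in lower bounds for parallel optimization (Nemirovski, 1994).

The main new step is the nested family (4), which turns exploration into a problem of moving little.

### 5.3 Environments that do not mix

Condition (2) also makes sense for deterministic sequences. Take any environment, any $\mu\in[0,1]^K$ and $\alpha\in(0,1/2)$. Let $Z$ be the maximum of $\|\sum_{t\in I}\xi_t\|_\infty/|I|^{1-\alpha}$ over intervals $I\subseteq[T]$. Conditionally on the whole environment, (2) holds with $\Phi(j)=Zj^{-\alpha}$. The bound of Corollary 6 therefore holds for the same policy, with its last term multiplied by $\mathbb EZ$. This applies to seasonal and to long-range dependent rewards.

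## 6. Conclusions

In every structured bandit, exploration and slowly fading memory have separate costs, up to logarithmic factors. Their sum is attained without knowledge of the dependence, and the worst-case memory cost is $(\log K)^{2\alpha}T^{1-\alpha}$ up to powers of $\log T$.

These results are statistical, and we make no claim of computational efficiency. We do not know whether the factor $\log K$ in front of $R_{\rm iid}$ is necessary. Proposition 3 uses that rewards are observed, so partial monitoring remains open.

## Appendix A. Proofs of the results

We use the minimax theorem in the following form: for a continuous concave-convex function on a product of compact convex subsets of Euclidean spaces, max-min equals min-max.

### A.1 Proof of Proposition 1

Shift time so that $t_0=0$. For a power of two $m$, define
$$
Y_{u,m}=\mathbb E[\xi_{u+1}+\dots+\xi_{u+m}\mid\mathcal F_u],\qquad \Sigma_m=\sum_{u\in\{0,m,2m,\dots\}}\langle w_{u+1},Y_{u,m}\rangle .
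$$
By (2), $\|Y_{u,m}\|_\infty\le\Lambda(m)$. The difference $\sum_t\langle w_t,\xi_t\rangle-\Sigma_1$ is a sum of $n$ martingale differences bounded by $2$. By Azuma's inequality, its absolute value is at most $3\sqrt{n\ell}$, except with probability $2e^{-\ell}$.

Put $y=n/V$. If $y<1$, then $|\Sigma_1|\le n\Phi(1)=n\overline\Phi(y)$ and we are done. Otherwise let $m_0$ be the largest power of two not exceeding $y$.

Since $Y_{u,2m}=Y_{u,m}+\mathbb E[Y_{u+m,m}\mid\mathcal F_u]$, we have
$$
\Sigma_m-\Sigma_{2m}=\sum_u\langle w_{u+m+1}-w_{u+1},Y_{u+m,m}\rangle+\sum_u\big\langle w_{u+1},\,Y_{u+m,m}-\mathbb E[Y_{u+m,m}\mid\mathcal F_u]\big\rangle,
$$
where $u$ runs over the multiples of $2m$ below $n$. For $m<m_0$ there are at most $n/m$ of them.

If $Q(w)\le V$, Cauchy–Schwarz bounds the first sum in absolute value by $\Lambda(m)\sqrt{nV/m}$. The second sum consists of martingale differences bounded by $2\Lambda(m)$. Its absolute value is at most $2\Lambda(m)\sqrt{2n\ell/m}$, except with probability $2e^{-\ell}$. Finally, since $n/m_0\le2V$,
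$$|\Sigma_{m_0}|\le2(n/m_0)\Lambda(m_0)\le4\Lambda(m_0)\sqrt{nV/m_0}.$$

We have used Azuma's inequality at most $\ell$ times. Outside the exceptional events, $Q(w)\le V$ implies
$$
|\Sigma_1|\le4\sqrt{nV}\sum_{m=1,2,4,\dots,m_0}\frac{\Lambda(m)}{\sqrt m}\le\frac{4\sqrt{nV}}{1-2^{-1/2}}\sum_{j\le y}\frac{\Phi(j)}{\sqrt j}\le28\,n\overline\Phi(y).
$$
The last step uses $\sum_{j\le y}\Phi(j)/\sqrt j\le2\sqrt y\,\overline\Phi(y)$. ∎

### A.2 Proof of Proposition 3

**Lemma 9.** *Run a policy for $m$ rounds in the constant environments $M$ and $N$. Let $p$ be its expected frequency of pulls under $M$. If the two laws of the history are at total variation distance at least $1/2$, then $m\,\delta_p(M,N)\ge1/100$.*

*Proof.* Put $h=m\,\delta_p(M,N)$. Call an outcome $o$ of arm $k$ *bad* if one of $M^k(o)$ and $N^k(o)$ exceeds twice the other. The bad outcomes have total $(M^k+N^k)$-mass at most $9\delta(M^k,N^k)$.

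Work under $M$, and put $\delta_t=\delta(M^{I_t},N^{I_t})$, so that $\mathbb E\sum_t\delta_t=h$. Let $z_t=N^{I_t}(O_t)/M^{I_t}(O_t)-1$ if $O_t$ is not bad, and $z_t=0$ otherwise. Given the past and $I_t$, the mean of $z_t$ is at most $9\delta_t$ in absolute value, and its second moment is at most $3\delta_t$. Hence
$$\mathbb E\sum_tz_t^2\le3h,\qquad \mathbb E\Big|\sum_tz_t\Big|\le9h+\sqrt{3h}.$$
A bad outcome occurs with probability at most $9h$. If none occurs, the likelihood ratio $\Gamma$ of the history satisfies $1-\Gamma\le-\log\Gamma\le\sum_t(z_t^2-z_t)$, because $z_t\ge-1/2$. Therefore
$$\mathrm{TV}=\mathbb E(1-\Gamma)_+\le21h+\sqrt{3h},$$
which is less than $1/2$ when $h<1/100$. ∎

*Part (a).* Fix $M$ and $v$, and put $g=v-f_M^\star$. If $g\le32\varrho/n$, a best arm of $M$ satisfies (3).

Otherwise let $m=\lceil32\varrho/g\rceil$. Then $m\le n$ and $32\varrho\le mg\le33\varrho$. Take a policy whose pseudo-regret over $n$ rounds is at most $\varrho$ in every constant environment, and run it for $m$ rounds. Let $p$ be its expected frequency of pulls under $M$. Then
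$$v-\langle p,f_M\rangle\le g+\varrho/m\le2g.$$
This proves (3) for every $N$ with $f_N^\star\le v-g/2$.

Any other $N$ has $f_N^\star>f_M^\star+g/2$. Let $Y$ be the total observed reward. In any constant environment $M'$,
$$\mathbb E|Y-mf^\star_{M'}|\le\varrho+\sqrt m\le2\varrho.$$
Hence $|Y-mf^\star_{M'}|<mg/4$ with probability at least $3/4$. These events are disjoint for $M'=M$ and $M'=N$. Lemma 9 gives $\delta_p(M,N)\ge g/(3300\varrho)$, that is, $2g\le6600\varrho\,\delta_p(M,N)$.

*Part (b).* Take the minimizing $p$ in the definition of $\mathrm{dec}_\gamma$, and write
$$v-\langle p,f_M\rangle=(v-f_N^\star)+(f_N^\star-\langle p,f_N\rangle)+\langle p,f_N-f_M\rangle.$$
The middle term is at most $\mathrm{dec}_\gamma+\gamma H_p^2$. The last is at most $(H_p^2)^{1/2}\le\gamma H_p^2+1/(4\gamma)$. Conclude with $H_p^2\le\delta_p$. ∎

### A.3 Proof of Proposition 4

The constraints (4) are affine in $(p,s)$, so $\mathcal K(A,S)$ is compact and convex. If $S'\subseteq S$ and $(p,s)\in\mathcal K(A,S')$, each extra term $b\in S\setminus S'$ has $s_b=0$ and is nonnegative. Thus $(p,s)\in\mathcal K(A,S)$.

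Suppose $|S|>|A|/2$, and fix $M$ and $(N_b)$. Take $p$ from (3), and $s_b=\mathbf 1\{f_{N_b}^b<v\}$ for $b\in S$. Each bracket in (4) is then at least $(v-\varepsilon-\langle p,f_M\rangle)_+/(4\gamma)$, so (4) holds for these models. The difference of the two sides of (4) is continuous, affine in $(p,s)$ and convex in the models. By the minimax theorem, one pair $(p,s)$ works for all models.

For the scores, pointwise maximization gives
$$
\tfrac14\delta(P,P')=\max_{|\phi|\le1/2}\big\{\mathbb E_P[\phi-\phi^2]-\mathbb E_{P'}[\phi+\phi^2]\big\},
$$
with maximizer $\phi=\frac{P-P'}{2(P+P')}$. Fix $(p,s)\in\mathcal K(A,S)$ and insert this formula in (4). The objective is concave in $(\phi_b)$ and affine in the models. A second use of the minimax theorem gives scores such that, for all $M$ and $(N_b)$,
$$
\frac1{|A|}\sum_{b\in S}\Big[\mathbb E_{p,M}[\phi_b-\phi_b^2]-\mathbb E_{p,N_b}[\phi_b+\phi_b^2]+\frac{s_b(v-f^b_{N_b})}\gamma\Big]\ge\frac{v-\varepsilon-\langle p,f_M\rangle}{8\gamma}.
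$$
Define
$$c_b=\max_{N\in\mathcal M}\big\{\mathbb E_{p,N}[\phi_b+\phi_b^2]-s_b(v-f_N^b)/\gamma\big\}.$$
Then (5) holds by definition, and (6) follows by choosing each $N_b$ to be a maximizer. Since $\phi+\phi^2\ge-1/4$ and $\gamma\ge1$, we have $c_b\ge-5/4$. ∎

### A.4 Proof of Theorem 5

We may assume $JL<T$, since otherwise the bound is trivial. Every epoch that starts then has $n\le2T/J\le T$.

Within a call of Test, number the rounds from $1$. Let $\tau$ be the number of rounds spent in phases, and let $p_1,\dots,p_\tau$ be the chosen distributions. The actual sampling distribution is $q_t=xp_t+(1-x)\nu$ for $t\le\tau$, and $q_t=\nu$ in the rest of the call. The next two lemmas also apply to a call interrupted by the horizon.

**Lemma 10.** *Every call has at most $6L$ phases. Moreover $Q(p)\le43L^2$ and $Q(q)\le43L^2$.*

*Proof.* Let $t<t'$ lie in one phase. By nestedness, $(p_{t'},s_{t'})$ is feasible at time $t$. Negative entropy is $1$-strongly convex on $\mathcal P$ for $\|\cdot\|_1$. Optimality of $(p_t,s_t)$ therefore gives
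$$
\frac{\|p_{t'}-p_t\|_1^2}{2L}+\frac{\|s_{t'}-s_t\|_2^2}{2|A|}\le\Psi_A(p_{t'},s_{t'})-\Psi_A(p_t,s_t).
$$
Over disjoint intervals $[t,t']$ within the phase, the right-hand sides sum to at most $3/2$. Hence
$$
\sum\|p_{t'}-p_t\|_1^2\le3L,\qquad\frac1{|A|}\sum\|s_{t'}-s_t\|_2^2\le3. \tag{8}
$$

For each $m$, at most one pair in the definition of $Q_m$ straddles the end of the phase. Thus the average of $Q_m(s_b)$ over $b\in A$ is at most $4$, and the average of $Q(s_b)$ is at most $4\ell$. At most a quarter of the candidates have $Q(s_b)>16\ell$.

A phase that ends with $|S|\le|A|/2$ therefore deletes at least a quarter of $A$. There are at most $4L$ such phases, because $(3/4)^{4L}K<1$. At most $L$ phases reach length $n/L$, and at most one is cut short. The total is at most $6L$.

By (8), each phase contributes at most $3L+4$ to $Q_m(p)$, counting the pair that straddles its end. So $Q(p)\le6L(3L+4)\le42L^2$. The same count applies to $q$, with at most $1$ added for the end of the call. ∎

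Put
$$D_n=200\sqrt\ell\,\big(\sqrt{nL}+n\overline\Phi(n/L^2)\big),$$
and note that $D_n/\sqrt n$ is nondecreasing.

**Lemma 11.** *With probability at least $1-1/T$, every call made by Algorithm 2 satisfies:*

1. $\sum_{t\le\tau}(v-\langle p_t,\mu\rangle)\le B/x+\varepsilon n+D_n$.
2. *If $\mu_\star\ge v$ and $xD_n\le\gamma L\ell$, the call does not reject.*
3. $|\sum_t\langle q_t,\xi_t\rangle|\le D_n$.

*Proof.* Apply Proposition 1 with $V=43L^2\ell$ to the predictable sequences $p_t\mathbf 1\{t\le\tau\}$ and $q_t$. By Lemma 10 and $28\sqrt{43}<200$, this gives item 3 and
$$
\Big|\sum_{t\le\tau}\langle p_t,\xi_t\rangle\Big|\le D_n. \tag{9}
$$

*Item 1.* Let $g_{t,b}$ be the increment of $G_b$ in round $t$, taken to be zero for $b\notin S$. Let $\bar g_t$ be its average over the current set $A$. Use $e^z\le1+z+z^2$ for $|z|\le1$, convexity of the square, and (6). This gives, for $t\le\tau$,
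$$
\mathbb E[e^{-\bar g_t}\mid\mathcal F_{t-1},M_t]\le\exp\Big(-\frac{x\,(v-\varepsilon-\langle p_t,X_t\rangle)}{8\gamma}\Big).
$$
By Markov's inequality for the resulting stopped supermartingale, except with probability $e^{-\ell}$,
$$
\frac x{8\gamma}\sum_{t\le\tau}(v-\varepsilon-\langle p_t,X_t\rangle)\le\sum_{t\le\tau}\bar g_t+\ell .
$$
Each increment is less than $2$, and $G_b$ is frozen once it reaches $2\ell$. Hence $G_b\le3\ell$ throughout each phase, and $\sum_t\bar g_t\le18L\ell$. Since $8\gamma\cdot19L\ell=B$, item 1 follows from (9).

*Item 2.* Fix an optimal arm $\star$ and a phase with $\star\in A$. By (5),
$$
\mathbb E[e^{g_{t,\star}}\mid\mathcal F_{t-1},M_t]\le\exp\big(x\,s_{t,\star}(v-X_t^\star)/\gamma\big).
$$
Except with probability $e^{-\ell}$, the phase therefore ends with
$$
G_\star<\ell+\frac x\gamma\sum_ts_{t,\star}(v-X_t^\star), \tag{10}
$$
where the sum runs over the phase. Apply Proposition 1 to the weights $s_{t,\star}$ on coordinate $\star$, with length $n/L$ and $V=16\ell$. Outside its exceptional event, $Q(s_\star)\le16\ell$ implies
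$$
\Big|\sum_ts_{t,\star}\xi_t^\star\Big|\le3\sqrt{n\ell/L}+112\sqrt\ell\,\frac nL\,\overline\Phi(n/L^2)\le\frac{D_n}L .
$$
Under the hypotheses of item 2, (10) then gives $G_\star<2\ell$, so $\star$ is still in $S$. If instead $Q(s_\star)>16\ell$, step (c) spares $\star$. In both cases $\star$ stays in $A$, and the call cannot reject.

*Union bound.* We apply these estimates for each deterministic starting round. Whether a phase starts in a given round is known before that round. If none does, we set the weights and increments to zero. Each starting round requires at most three uses of Proposition 1 and two of Markov's inequality. The total failure probability is at most $T(6\ell+2)e^{-\ell}\le1/T$. ∎

Work on the event of Lemma 11. Fix an epoch and put $\zeta_n=\varepsilon+(B+D_n)/n$. We claim that throughout the epoch,
$$
\langle\nu',\mu\rangle\ge u-\zeta_n,\qquad\mu_\star\le u+\max\{\omega,\,456D_n/n\}. \tag{11}
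$$
Both statements hold initially.

For the first, the probing rate satisfies $B/(xn)\le\omega/3+B/n$. If a call accepts, then $\tau=n$, and item 1 gives
$$\langle\bar p,\mu\rangle\ge v-\omega/3-\zeta_n=u+\omega/3-\zeta_n.$$
This is the first statement for the updated $u$ and $\nu'$.

For the second, suppose first that $\omega\ge456D_n/n$. Then $xD_n\le3B/456=\gamma L\ell$, so item 2 applies. A rejection shows that $\mu_\star<v$, and $v$ is the new value of $u+\omega$. An acceptance leaves $u+\omega$ unchanged. If instead $\omega<456D_n/n$, the maximum in (11) does not change and $u$ does not decrease. This proves (11).

At the end of the epoch $\omega\le1/T\le\zeta_n$. By (11), the next default distribution has gap at most $457\zeta_n$.

Now consider a call in any epoch but the first. By item 1, (11) and $xn\omega\le3B$,
$$
\begin{aligned}
\sum_t(\mu_\star-\langle q_t,\mu\rangle)
&\le x\sum_{t\le\tau}(v-\langle p_t,\mu\rangle)+xn(\mu_\star-v)_++n(\mu_\star-\langle\nu,\mu\rangle)\\
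&\le n\zeta_n+(3B+456D_n)+457\,n\zeta_{n/2}\\
&\le C(\varepsilon n+B+D_n).
\end{aligned}
$$
The first epoch costs at most $JL$. There are at most $\ell$ epochs, each with $J$ calls, and their values of $n$ double up to at most $2T/J$. Therefore
$$J\sum_nn\le4T,\qquad J\sum_nD_n\le J\,\frac{D_T}{\sqrt T}\sum_n\sqrt n\le C\sqrt J\,D_T .$$
The exceptional event contributes at most $1$ to the expectation. We obtain
$$R(T)\le C\big(\varepsilon T+J\ell B+\sqrt J\,D_T\big),$$
which is the stated bound.

Finally, $R(T)-\overline R(T)=\mathbb E\sum_{t\le T}\langle q_t,\xi_t\rangle$. By item 3, its absolute value is at most $C\sqrt J\,D_T$. Inequality (7) follows by inserting Proposition 3(a). ∎

### A.5 Proof of Proposition 7

Constant environments satisfy (1), so $R_\alpha(T)\ge R_{\rm iid}(T)$.

Let $\lambda=T^{-\alpha}$, and define two stationary environments indexed by $\pm$. The model is drawn in round $1$ and redrawn with probability $1/T$ in each later round. Each draw equals $N_{\pm\lambda}$ with probability $3/4$ and $N_{\mp\lambda}$ otherwise. The mean model is $N_{\pm\lambda/2}$. The left-hand side of (1) is at most $\lambda e^{-j/T}\le j^{-\alpha}$.

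In both environments, the event $M_1=\dots=M_T=N_\lambda$ has probability at least $1/(4e)$. Given this event, the pulls have the same law in both. The two gaps of any arm sum to at least $\kappa\lambda/2$. The two pseudo-regrets therefore sum to at least $\kappa\lambda T/(8e)$, and one of them is at least $\kappa T^{1-\alpha}/44$.

For the last claim, suppose that each arm is suboptimal in some model, and choose one such model per arm. The value of $f^\star$ at their average is strictly below the average of their values. Hence $f^\star$ is not affine on some segment in $\mathcal M$. It is convex and piecewise affine there, so its slope jumps at an interior point. A short segment centred at that point is a kink of positive size. ∎

### A.6 Proof of Theorem 8

The best arm will be a secret that is revealed in about $d^2/\log T$ steps. In a constant environment, the learner can either get ahead of the revelation or profit from failing to do so. In the dependent environment that profit is transient, and it does not count in the pseudo-regret.

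**The problem.** For $\beta\le1/2$, the largest atom of $\mathrm{Binomial}(n,\beta)$ is at most $C_0(n\beta)^{-1/2}$, for an absolute constant $C_0\ge1$. It is therefore also at most $C_0(n\beta)^{-\alpha}$. Put
$$
h=\Big\lfloor\frac d{4\log T}\Big\rfloor,\qquad m=2hT^3,\qquad\beta=\frac{dh}{8T},\qquad\Delta=\frac{\beta^\alpha}{C_0},\qquad\rho=T^{-\alpha/8}.
$$
For large $T$ we have $\beta\le1/2$, $\Delta\le dT^{-\alpha}\le\rho$ and $8d\rho\le1$.

A *state* consists of $d$ orderings of $[m]$ and a position $(i,j)\in[d]\times[h]$. Let $\theta_l$ be the last element of the $l$-th ordering. For $j\le h+1$, let $W_{l,j}$ be the set of its first $(j-1)T^3$ elements. In particular $\theta_l\notin W_{l,j}$. The *public part* of the state is $(i,\theta_{<i},W_{i,j})$.

There are two kinds of arms.

- A *guess* is a vector $y\in[m]^d$. If $y=\theta$, it *opens* the state and has loss $0$. Otherwise it has loss $1/\rho$.
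- A *question* is a triple $(l,y,a)$ with $l\in[d]$, $y\in[m]^{l-1}$ and $a\subset[m]$ of size $d$.
  - It *opens* the state if $y=\theta_{<l}$ and one of the following holds: $l>i$; or $l=i$ and $\theta_i\in a$; or $l=i$ and $a\cap W_{i,j+1}=\emptyset$.
  - It is *eligible* if $l=i$, $y=\theta_{<i}$ and $a\cap W_{i,j}=\emptyset$. This depends only on the public part.
  - Its loss is $0$ if it is eligible and does not open the state. Otherwise its loss is $1$.

The reward is $1-\Delta\cdot\text{loss}$. A pull reveals the reward and the public part. If the arm opens the state, it also reveals the whole state. Let $\mathcal M$ be the convex hull of these deterministic models. Since $m^d\le K\le(d+1)m^{2d}$, we have $L\asymp d\log T$.

**Lower bound under dependence.** Fix the orderings, and arrange the $dh$ positions lexicographically on a cycle. Start at a uniform position, and advance one step with probability $\beta$ in each round. This environment is stationary.

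The reward of a guess is constant in time. A question has loss $0$ at no more than one position, because this requires $i=l$ and $a\cap W_{i,j}=\emptyset\ne a\cap W_{i,j+1}$. Thus the guess $\theta$ has mean $1$, and every other arm has gap at least $\Delta(1-\frac1{dh})$.

To check (1), consider two residue classes modulo $dh$ for a $\mathrm{Binomial}(n,\beta)$ variable. The difference of their probabilities is a sum of increments of a unimodal mass function over disjoint intervals. It is therefore at most the largest atom. Hence the probability of each position after $n$ steps is within $C_0(n\beta)^{-\alpha}$ of $1/(dh)$. The left-hand side of (1) at lag $n$ is at most $\Delta C_0(n\beta)^{-\alpha}=n^{-\alpha}$.

Now draw the orderings independently and uniformly. The chain passes from the last position to the first within $T$ rounds with probability at most $T\beta/(dh)=1/8$. Condition on a path that does not, and on the learner's internal randomness.

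Run the learner in a modified game, where each pull is answered as if it did not open the state. The answers then depend only on public parts. The modified and true games make the same pulls up to and including the first one that opens the state.

Let $(i,j)$ be the position in round $t$. In the modified game, $I_t$ is determined by the first $i-1$ orderings and the first $(j-1)T^3$ elements of the $i$-th. Given these, the remaining elements of the $i$-th ordering, at least $m/2$ in number, are in uniform order.

A guess, or a question with $l>i$, must name $\theta_i$ to open the state. This has probability at most $2/m$. A question with $l=i$ opens the state with probability at most
$$
\frac{2d}m+\Big(1-\frac dm\Big)^{T^3}\le T^{-2}+e^{-d/(2h)}\le2T^{-2}.
$$
A question with $l<i$ never opens it.

Thus, with probability at least $7/8-2/T$, no pull opens the state, and in particular $\theta$ is never played. For some choice of orderings,
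$$R(T)\ge\frac{\Delta T}2\ge c\,T^{1-\alpha}\Big(\frac{d^2}{\log T}\Big)^{\alpha}.$$
Since $L\asymp d\log T$, this is the stated lower bound.

**Upper bound under independence.** We verify Definition 2. Let $M$ be induced by a distribution $P$ on states. Let $i_0$ be the largest index with $P(i=i_0)\ge8\rho$, which exists because $8d\rho\le1$. Let $a_0$ consist of $d$ elements $e\in[m]$ with the smallest values of $P(i=i_0,\ e\in W_{i,j})$.

Build a set $\mathcal B$ of arms. Start with one arbitrary arm, and add:

- all guesses $y$ with $P(\theta=y)\ge\rho$;
- all questions $(i_0,y,a_0)$ with $P(i=i_0,\ \theta_{<i_0}=y)\ge\rho$.

Let $U$ be the set of states opened by some arm of $\mathcal B$. While some arm opens a set of states outside $U$ of $P$-probability greater than $\rho$, add that arm and update $U$. At the end $|\mathcal B|\le4/\rho$.

**Claim.** *If $\mathrm{TV}(M^k,N^k)\le\rho^2/9$ for all $k\in\mathcal B$, then $f_N^\star\le f_M^\star+17d\rho\Delta$.*

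Let $P'$ induce $N$. Any subset of $U$ splits into at most $|\mathcal B|$ events, each observable through one arm of $\mathcal B$. Public events are observable through every arm. Hence, if $F=(F_0\setminus U)\cup F_1$ with $F_0$ public and $F_1\subseteq U$,
$$
|P(F)-P'(F)|\le(1+2|\mathcal B|)\rho^2/9\le\rho. \tag{12}
$$
Write $\lambda$ and $\lambda'$ for expected losses under $P$ and $P'$. It suffices to show that $\min\lambda\le\lambda'(k)+17d\rho$ for every arm $k$.

*Questions.* Let $F$ be the set of states where the question $k$ is eligible, minus the states in $U$ that it opens. Then $F$ contains the event that $k$ has loss $0$. By the construction of $U$, the difference of the two has $P$-probability at most $\rho$. By (12),
$$\lambda(k)\le\lambda'(k)+2\rho. \tag{13}$$

*Guesses.* If $y\in\mathcal B$, then $\lambda(y)\le\lambda'(y)+\rho$. If $\lambda'(y)\ge1$, then every question has $\lambda\le\lambda'(y)$. In the remaining case,
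$$P(\theta=y)<\rho\qquad\text{and}\qquad P'(\theta\ne y)<\rho.$$
By (12),
$$P'(U)\le P'(\theta\ne y)+P'(U\cap\{\theta=y\})\le3\rho,\qquad P'(i=i_0,\ \theta=y)\ge6\rho .$$
The second inequality and (12) give $P(i=i_0,\ \theta_{<i_0}=y_{<i_0})\ge5\rho$. So the question $k_0=(i_0,y_{<i_0},a_0)$ belongs to $\mathcal B$.

If $y_{i_0}$ were in $a_0$, then $k_0$ would open every state with $i=i_0$ and $\theta=y$, contradicting $P'(U)\le3\rho$. Thus $y_{i_0}\notin a_0$.

The public event $\{i=i_0,\ y_{i_0}\in W_{i,j}\}$ implies $\theta\ne y$, so its $P$-probability is at most $2\rho$. By the choice of $a_0$, the same bound holds with any $e\in a_0$ in place of $y_{i_0}$. The public event
$$F=\{i>i_0\}\cup\{i=i_0,\ a_0\cap W_{i,j}\ne\emptyset\}$$
therefore has $P'(F)\le8d\rho+2d\rho+\rho$.

Take a state outside $F\cup U\cup\{\theta\ne y\}$. The question $k_0$ has the correct prefix and does not open this state, which rules out $i<i_0$. Hence $i=i_0$, the question is eligible, and its loss is $0$. So $\lambda'(k_0)\le(10d+5)\rho$. By (13), $\lambda(k_0)\le17d\rho$. This proves the claim.

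Let $p$ put mass $1-\rho^2$ on a best arm of $M$ and spread the rest uniformly over $\mathcal B$. All rewards lie in $[1-\Delta/\rho,1]$, so $\langle p,f_M\rangle\ge f_M^\star-\rho\Delta$. If $N$ satisfies the hypothesis of the claim, then
$$v-\langle p,f_M\rangle\le v-f_N^\star+18d\rho\Delta.$$
Otherwise $\delta_p(M,N)\ge\frac{\rho^3}4\cdot2(\rho^2/9)^2=\rho^7/162$. As the left-hand side of (3) is at most $1$, the class is $(162\rho^{-7},\,18d\rho\Delta)$-explorable.

Theorem 5 with $\Phi=0$ now gives, for large $T$,
$$
R_{\rm iid}(T)\le C\big(d^2T^{1-\alpha-\alpha/8}+T^{7\alpha/8}L\log^3T+\sqrt{LT}\log T\big)\le C\,T^{1-\alpha-2\eta}.
$$
The last step uses $d\le T^\eta$, $\alpha/8\ge4\eta$ and $\frac12-\alpha\ge16\eta$. ∎
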